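# Black-Box Reinforcement Learning with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning with heavy-tailed rewards have been obtained one model and one algorithm at a time. We determine the worst-case cost of heavy tails over all classes of MDPs. We propose Heavy-Model and Heavy-Clip, two wrappers that change only the rewards shown to an arbitrary algorithm. If a class admits regret $B\sqrt T$ whenever rewards are bounded by $B$, then under finite $(1+\epsilon)$-th moments the wrappers achieve regret of order

$$T^{\frac1{1+\epsilon}}\min\{d,\sqrt T\}^{\frac{\epsilon}{1+\epsilon}},$$

where $d$ is the log covering number of the mean rewards. Nothing further is assumed about the transitions. A lower bound against all algorithms shows that this formula is tight up to logarithmic factors, and we obtain the corresponding tight formula for every concave rate. In particular, finite variance costs no more than a union bound over the reward class, but for rich classes it can raise $\sqrt T$ regret to $T^{3/4}$. When the bounded-reward guarantee grows faster with $B$, heavy tails can make learning exponentially slower.

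## 1 Introduction

Rewards such as prices, delays and losses often have only a few finite moments, while most of reinforcement learning (RL) theory assumes that they are bounded. One would like to know how much of that theory survives without this assumption.

For $A$-armed bandits with finite $(1+\epsilon)$-th moments, Bubeck et al. (2013) showed that the minimax regret is $A^{\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)}$ up to logarithms. Zhuang and Sui (2021) brought the problem to tabular MDPs. Their robust versions of UCRL2 and Q-learning have the same exponent of $T$, and recover the bounded-reward rate when the variance is finite. They suggested that a broad family of confidence-based algorithms could be treated similarly. They left open the case of Bayesian algorithms and the relation to reward clipping.

Later work has covered further models. These include linear MDPs (Li and Sun, 2023; Huang et al., 2023), adversarial tabular MDPs (Chen et al., 2026), tabular ensemble methods (Cassel and Rosenberg, 2026), and finite-variance contextual bandits with general function classes (Ye et al., 2025). Each result analyzes a particular algorithm. To our knowledge, online RL guarantees for $\epsilon<1$ are confined to tabular and linear models.

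The closest general results concern bandits. Zhong et al. (2021) filter symmetric noise before passing rewards to a bandit algorithm. Hanneke and Wang (2024) show that the same bandit classes are learnable under bounded noise and under finite variance. Both arguments pull an arm many times, whereas an RL agent may never see a state twice. Brukhim et al. (2025) study how the complexity of a bandit class depends on the noise level.

**Our Contribution.** We show that high-probability guarantees for bounded rewards transfer to heavy-tailed rewards without opening the algorithm or revisiting any state (Theorem 1). The algorithm may be optimistic, Bayesian or model-free, and the MDP may be episodic or average-reward. For parametric rewards, the transfer turns $\sqrt T$ into $T^{1/(1+\epsilon)}$ whatever the dynamics. We then prove that its cost is optimal up to logarithms, for every rate and every size of reward class, even among algorithms that are not reductions (Theorem 2). Finally, we identify the growth in the reward range at which the gap can become exponential (Theorem 3). The lower bounds are worst-case over classes, and a particular class may be easier.

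## 2 Problem Statement

An MDP $M$ has arbitrary state and action spaces, an initial distribution, a transition kernel, and a mean reward function $\bar r:\mathcal S\times\mathcal A\to[-1,1]$. The agent knows a class $\mathcal M$ containing $M$. At step $t$ it takes action $a_t$ in state $s_t$ and observes $r_t$ and $s_{t+1}$. Given $(s_t,a_t)$, these are independent of each other and of the past, and $r_t$ has mean $\bar r(s_t,a_t)$.

The class specifies only the means of the rewards. Their distributions are unknown and may vary with $(s,a)$. Fix $\epsilon\in(0,1]$ and write

$$p=1+\epsilon,\qquad \theta=\frac{\epsilon}{1+\epsilon}.$$

Rewards are *$B$-bounded* if $|r|\le B$. They are *heavy-tailed* if we know only that $\mathbb E|r|^p\le1$ at every pair. Bounded means and bounded centered moments reduce to this case by rescaling.

We consider both undiscounted settings, always over $T$ steps:

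- Average-reward MDPs with optimal gain $\rho^*$, where the regret is $\sum_t(\rho^*-\bar r(s_t,a_t))$.
- Episodic MDPs of horizon $H$, with the step index included in the state, where the regret is $\sum_k\big(V^*(s_1^k)-\sum_h\bar r(s_h^k,a_h^k)\big)$.

Two quantities describe a class.

**Rate.** Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$. The class has *rate $\omega$* if, for all $T$ and all $B,\ell\ge1$, some algorithm has regret at most

$$T\,\omega(B^2\ell/T)$$

with probability at least $1-e^{-\ell}$, on every $M\in\mathcal M$ with any $B$-bounded rewards. The rate $\omega(x)=C\sqrt x$ means regret $CB\sqrt{T\ell}$.

**Reward entropy.** The class has *reward entropy at most $d$* if there is a set $\mathcal F$ of at most $e^d$ functions $\mathcal S\times\mathcal A\to[-1,1]$ such that every mean reward function in $\mathcal M$ is within $(d/T)^\theta$ of some $f\in\mathcal F$ in sup norm. One can always take $d=\log|\mathcal M|$. Mean rewards that are Lipschitz in $m$ bounded parameters have $d=O(m\log T)$, however complicated the transitions are.

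## 3 Algorithms

In this section we present two wrappers around a base algorithm $\mathfrak A$ designed for bounded rewards.

**Notation.** We write $[x]_b$ for the projection of $x$ onto $[-b,b]$. For a confidence parameter $\delta\in(0,1)$, let $\iota=3\log(4/\delta)$.

### 3.1 Hiding a Bias by Rounding

Robust processing changes the mean rewards. The resulting MDP may lie outside $\mathcal M$, where $\mathfrak A$ has no guarantee. We therefore add enough noise to hide the change from $\mathfrak A$. The rounding step is the one Agrawal and Goyal (2012) use to run Thompson sampling on non-binary rewards.

> **Algorithm 1: Wrapper with range $B$**
>
> For $t=1,\dots,T$:
> 1. Take the action $a_t$ chosen by $\mathfrak A$, and observe $r_t$ and $s_{t+1}$.
> 2. Compute a surrogate $c_t\in[-B/2,B/2]$.
> 3. Draw $y_t\in\{-B,B\}$ with mean $c_t$.
> 4. Give $\mathfrak A$ the reward $y_t$ and the state $s_{t+1}$.

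The *view* of $\mathfrak A$ consists of its random seed, the states, the actions and the $y_t$. The *ideal run* on $M$ is the run of $\mathfrak A$ alone, with rewards in $\{-B,B\}$ whose means are exactly $\bar r$. Each wrapper specifies $c_t$, the range $B$, and a confidence level $\ell$ required of $\mathfrak A$.

### 3.2 Heavy-Model

Heavy-Model replaces each reward by a prediction made before that reward is seen. Set

$$\ell=d+\iota,\qquad B=50\,(T/\ell)^{\frac1p-\frac12},\qquad \lambda=\tfrac1{24}(\ell/T)^{\frac2p-1}.\tag{1}$$

Start from weights $w_1(f)=1/|\mathcal F|$, and let

$$c_t=\frac{\sum_f w_t(f)f(s_t,a_t)}{\sum_f w_t(f)},\qquad D_t(f)=f(s_t,a_t)-c_t,$$

$$w_{t+1}(f)=w_t(f)\exp\Big(\big[\lambda D_t(f)(r_t-c_t)\big]_1-8|\lambda D_t(f)|^p\Big).\tag{2}$$

The update clips the evidence that a reward gives for each hypothesis. Hypotheses close to the current prediction therefore have a high effective truncation threshold.

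The rule combines exponential weights (Vovk, 1990) with the influence-function method of Catoni (2012), in the supermartingale form of Wang and Ramdas (2023). Romoff et al. (2018) proposed training on predicted rewards as a practical way to reduce variance. Foster and Rakhlin (2020) reduce contextual bandits to online regression through a specific exploration rule. Here exploration is left entirely to $\mathfrak A$.

### 3.3 Heavy-Clip

Heavy-Clip needs no reward class. It uses

$$\ell=\iota,\qquad B=2\,(T/\iota)^{\frac1{2p}},\qquad c_t=[r_t]_{B/2}.\tag{3}$$

**Connections to reward clipping.** Up to scale, $y_t$ is a randomized sign of $r_t$, similar to the preprocessing in DQN (Mnih et al., 2013). The threshold is about the square root of the usual truncation level $T^{1/p}$. Theorem 2 shows that, when only the rate of the class is known, no method improves on Heavy-Clip by more than logarithmic factors.

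## 4 Theoretical Results

We state the results here and give the proofs in the appendix.

### 4.1 Upper Bounds

**Theorem 1.** *Let $(B,\ell)$ be given by (1) for Heavy-Model or by (3) for Heavy-Clip, and suppose $\ell\le T$. Let $\mathfrak A$ be any algorithm, $M\in\mathcal M$, and $E$ any event determined by the view. If $E$ has probability at most $e^{-\ell}$ in the ideal run on $M$, then it has probability at most $\delta$ when the wrapper runs on $M$ with any heavy-tailed rewards.*

The event may depend on $M$, so the theorem covers instance-dependent regret and PAC guarantees. It also covers guarantees that hold on average over a prior, such as those for posterior sampling with a two-point reward likelihood (Appendix A.3).

**Minimax regret bound.** Using the better of the two wrappers gives our main upper bound.

**Corollary 1.** *Suppose $\mathcal M$ has rate $\omega$ and reward entropy at most $d\le\infty$, and $\iota\le T$. Let $d_*=\min\{d+\iota,\sqrt{T\iota}\}$. Under heavy-tailed rewards, one of the wrappers has regret at most*

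$$T\,\omega\big(2500\,(d_*/T)^{2\theta}\big)$$

*with probability at least $1-\delta$. For $\omega(x)=C\sqrt x$ this equals $50\,C\,d_*^{\frac{\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}}$.*

**Algorithms that already take a union bound.** Many guarantees depend on the confidence level through $d+\ell$. For these, the higher confidence required by Heavy-Model is nearly free.

**Corollary 2.** *Suppose that for all $B,\ell\ge1$ some algorithm has regret at most $R_0(T,\ell)+CB\sqrt{T(d+\ell)}$ with probability at least $1-e^{-\ell}$ under $B$-bounded rewards. If $d+\iota\le T$, then with probability at least $1-\delta$ Heavy-Model has regret at most*

$$R_0(T,d+\iota)+71\,C\,(d+\iota)^{\frac\epsilon{1+\epsilon}}\,T^{\frac1{1+\epsilon}}.$$

This has the two-term form found by Zhuang and Sui: the part of the regret that does not scale with the reward noise is not multiplied by a power of $T$.

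For a concrete comparison, consider $m$-dimensional linear bandits with changing action sets, and with actions and parameter in the unit ball. OFUL has regret $O\big(B\sqrt{mT(m\log T+\ell)\log T}\big)$ with probability $1-e^{-\ell}$ (Abbasi-Yadkori et al., 2011, Theorem 3). Wrapping it gives $\tilde O\big(m^{\frac{1+3\epsilon}{2+2\epsilon}}T^{\frac1{1+\epsilon}}\big)$. For $\epsilon<1$ this improves the $\tilde O(mT^{\frac1{1+\epsilon}})$ bound of Huang et al. (2023). It matches the bound that Tajdini et al. (2025) obtain for a fixed action set.

**Finite variance.** Let $R_{\rm bdd}(T,B,\delta)$ and $R_{\rm heavy}(T,\delta)$ be the infima of the regret bounds achievable on $\mathcal M$ with probability $1-\delta$, under $B$-bounded and heavy-tailed rewards respectively.

**Corollary 3.** *Let $\epsilon=1$. For every class of reward entropy at most $d$, every $\delta\le e^{-d}$ and every $T\ge4\log(4/\delta)$,*

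$$R_{\rm bdd}(T,1,\delta)\le R_{\rm heavy}(T,\delta)\le R_{\rm bdd}\big(T,50,(\delta/4)^4\big).$$

At high confidence, then, finite variance and boundedness are equivalent for every class, up to constant factors in $B$ and $\log(1/\delta)$. We show next that this fails at constant confidence.

### 4.2 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ be any rate with $\omega(1)\le1$, let $T\ge400$ be even, and let $d\ge100\log^2T$. There is a class $\mathcal M$ of finite episodic MDPs with $H=2$ and $\log|\mathcal M|\le d$ such that:*

1. *$\mathcal M$ has rate $\omega$.*
2. *For every algorithm, there is an $M\in\mathcal M$ with heavy-tailed rewards on which, with probability at least $1/2$, the regret after $T$ steps is at least*

$$\frac{c\,T}{\log^2T}\;\omega\!\left(\Big(\frac{\min\{d,\sqrt T\}}{T}\Big)^{2\theta}\right).$$

Since $\omega$ is concave, this matches Corollary 1 at constant confidence up to a factor $O(\log^2T)$. For classes with $\sqrt T$ regret under bounded rewards, the worst-case heavy-tailed regret is therefore as follows, up to logarithms.

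| Reward entropy | General $\epsilon$ | Finite variance |
|---|---|---|
| $1\le d\le\sqrt T$ | $d^{\frac\epsilon{1+\epsilon}}\,T^{\frac1{1+\epsilon}}$ | $\sqrt{dT}$ |
| $d\ge\sqrt T$ | $T^{\frac{2+\epsilon}{2+2\epsilon}}$ | $T^{3/4}$ |

Part 1 holds at every time horizon. The disjoint union of these classes over $T$ is thus a single class with regret $O(B\sqrt T)$ for every $B$, and regret $\tilde\Omega(T^{3/4})$ under finite variance.

Intuitively, the agent meets a stream of states, each of mean reward $0$ or $\eta$. It is shown the best action once it names a set in which the zero-mean states are over-represented. Under bounded rewards, one observation can raise the probability of mean zero by order $\eta/B$. Under heavy tails, the mean $\eta$ can come entirely from a payment of probability $\eta^{1/\theta}$, and its absence is much weaker evidence. Limited independence keeps the class small.

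The rare-payment distribution is that of Bubeck et al. (2013). Revealing a secret in exchange for a weakly correlated guess comes from query complexity (Gavinsky et al., 2019; Ben-David and Blais, 2020). Our test is one-sided, so states identified by a rare payment do not help the agent pass it.

The definition of a rate lets the sample complexity grow as $B^2$. With faster growth, the gap can be exponential.

**Theorem 3.** *For every $n\ge200$ there is a class of finite episodic MDPs with $H=2$ such that:*

1. *For all $B,\ell\ge1$, some algorithm has regret $O(B^{2+2\epsilon}\ell\log n)$ at every time horizon, with probability at least $1-e^{-\ell}$, under $B$-bounded rewards.*
2. *Every algorithm has regret $n$ in the first $n$ episodes, with probability at least $1/2$, on some member with heavy-tailed rewards.*

The exponent $2+2\epsilon$ is the smallest for which this can happen. If part 1 held with $B^\beta$ for some $\beta<2+2\epsilon$, Heavy-Clip would have regret $O(n^{\beta/(2+2\epsilon)}\log n)=o(n)$ at constant confidence, by Theorem 1.

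## 5 Conclusion & Discussion

The exponent $1/(1+\epsilon)$ found for tabular MDPs extends to every $\sqrt T$-learnable class with parametric rewards. In the worst case, the reward entropy takes the place of the number of state-action pairs until it reaches $\sqrt T$. Below that point a learned reward model is optimal, and above it clipping is optimal.

Both wrappers need $\epsilon$ and the moment bound, which cannot be dropped without loss even in bandits (Genalti and Metelli, 2026). Heavy-Model takes time linear in $|\mathcal F|$ per step, although any predictor satisfying Lemma 2 can replace it. Our hard classes have very large action sets, and the worst case with few actions and a short horizon remains to be determined.

## A Proof of Theorem 1

**Overview of proof strategy.** We first show that a small cumulative squared bias cannot make a rare event likely. We then bound this bias for each wrapper.

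Let $\mathbb P$ be the law of the wrapped run. Let $\mathcal H_t$ be generated by the seed of $\mathfrak A$ and everything that has happened up to the choice of $a_t$, including the earlier true rewards. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$, $\mu_t=\bar r(s_t,a_t)$ and $m_t=\mathbb E_tc_t$. Define

$$G=\Big\{\sum_{t=1}^T(m_t-\mu_t)^2\le\ell B^2/4\Big\}.$$

Since $\ell\le T$, both wrappers have $B\ge2$ and $|c_t|\le B/2$.

### A.1 Change of measure

**Lemma 1.** *If an event $E$ determined by the view has probability $\gamma$ in the ideal run, then $\mathbb P(E\cap G)\le\sqrt{e^{\ell/3}\gamma}$.*

*Proof.* Given $\mathcal H_t$, the law of $y_t$ is $P_t(\pm B)=\frac12(1\pm m_t/B)$, which is strictly positive. Let $Q_t(\pm B)=\frac12(1\pm\mu_t/B)$ and

$$L=\prod_{t=1}^T\frac{Q_t(y_t)}{P_t(y_t)}.$$

Each factor has conditional mean one, so $d\mathbb Q=L\,d\mathbb P$ defines a probability measure. Under $\mathbb Q$, the seed and the initial state keep their law. Given $\mathcal H_t$, the variable $y_t$ has law $Q_t$, and $s_{t+1}$ is drawn independently from the true kernel. These laws depend only on $(s_t,a_t)$, and the actions are functions of the view. Hence the view has its ideal law under $\mathbb Q$, and $\mathbb E[L\mathbf 1_E]=\gamma$.

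Direct calculation gives

$$\mathbb E_t\frac{P_t(y_t)}{Q_t(y_t)}=1+\frac{(m_t-\mu_t)^2}{B^2-\mu_t^2}\le\exp\Big(\frac{4(m_t-\mu_t)^2}{3B^2}\Big).$$

Thus $L^{-1}\exp\big(-\frac4{3B^2}\sum_t(m_t-\mu_t)^2\big)$ has mean at most one, and so $\mathbb E[L^{-1}\mathbf 1_G]\le e^{\ell/3}$. By Cauchy–Schwarz,

$$\mathbb P(E\cap G)^2\le\mathbb E[L\mathbf 1_E]\;\mathbb E[L^{-1}\mathbf 1_G]\le\gamma e^{\ell/3}.\qquad\square$$

### A.2 Prediction error of Heavy-Model

**Lemma 2.** *Let $\alpha=(\ell/T)^\theta$. However the state-action pairs are chosen from the past, with probability at least $1-\delta/2$ the predictions of Heavy-Model satisfy*

$$\sum_{t=1}^T(c_t-\mu_t)^2\le625\,T\alpha^2.$$

*Proof.* For every real $z$,

$$e^{[z]_1}\le1+z+|z|^p.\tag{4}$$

For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $z>1$ the right side exceeds $3$, and for $z<-1$ it is at least $1$.

The prediction $c_t$ is $\mathcal H_t$-measurable. Put $e_t=\mu_t-c_t$ and $Z_t(f)=\lambda D_t(f)(r_t-c_t)$. Since $|c_t|\le1$, we have $\mathbb E_t|r_t-c_t|^p\le2^p\le4$. Applying (4) to $\pm Z_t(f)$ gives

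$$\mathbb E_te^{\pm[Z_t(f)]_1}\le1\pm\lambda D_t(f)e_t+4|\lambda D_t(f)|^p.\tag{5}$$

**The total weight is a supermartingale.** For $a\ge-\frac12$ and $x\ge0$, we have $1+a+4x\le(1+a)e^{8x}$. As $|\lambda D_t(f)e_t|\le4\lambda\le\frac16$, equations (2) and (5) yield

$$\mathbb E_tw_{t+1}(f)\le w_t(f)\big(1+\lambda D_t(f)e_t\big).$$

The definition of $c_t$ gives $\sum_fw_t(f)D_t(f)=0$. Hence $\mathbb E\sum_fw_{T+1}(f)\le1$.

Fix $f^*\in\mathcal F$ within $(d/T)^\theta\le\alpha$ of $\bar r$, and abbreviate $D_t=D_t(f^*)$ and $Z_t=Z_t(f^*)$. By Markov's inequality, with probability at least $1-\delta/4$ we have $w_{T+1}(f^*)\le4/\delta$, and so

$$\sum_t\big([Z_t]_1-8|\lambda D_t|^p\big)\le d+\log(4/\delta).$$

**The weight of $f^*$ grows with the error.** By (5) with the minus sign, $\exp\sum_t\big(-[Z_t]_1+\lambda D_te_t-4|\lambda D_t|^p\big)$ has mean at most one. With probability at least $1-\delta/4$, its exponent is therefore at most $\log(4/\delta)$.

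Add the two inequalities, use $d+2\log(4/\delta)\le\ell$, and multiply by $2/\lambda$:

$$\sum_t2D_te_t\le24\lambda^{p-1}\sum_t|D_t|^p+\frac{2\ell}{\lambda}.\tag{6}$$

Since $|D_t-e_t|\le\alpha$, we have $2D_te_t\ge D_t^2+e_t^2-\alpha^2$. The choice of $\lambda$ gives $24\lambda^{p-1}=(24\alpha)^{2-p}$ and $2\ell/\lambda=48T\alpha^2$. Also,

$$(24\alpha)^{2-p}|D_t|^p\le\max\{24\alpha,|D_t|\}^2\le576\alpha^2+D_t^2.$$

Substituting in (6), the terms $D_t^2$ cancel, leaving $\sum_te_t^2\le(1+576+48)T\alpha^2$. $\square$

### A.3 Completing the proof

For Heavy-Model, $m_t=c_t$ and $\ell B^2/4=625T\alpha^2$. Lemma 2 gives $\mathbb P(G^c)\le\delta/2$.

For Heavy-Clip, let $b=B/2$, so that $b^{2p}=T/\ell$. Then

$$|m_t-\mu_t|\le\mathbb E_t\big[|r_t|\mathbf 1\{|r_t|>b\}\big]\le b^{1-p}.$$

The squared biases sum to at most $Tb^{2-2p}=\ell b^2$, so $G$ always holds.

In both cases, Lemma 1 gives $\mathbb P(E)\le\delta/2+e^{-\ell/3}\le\delta$, because $\ell\ge3\log(4/\delta)$. If the ideal failure probability is at most $e^{-\ell}$ only on average over a prior on $\mathcal M$, the same conclusion holds on average, by concavity of the square root in Lemma 1. $\square$

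## B Proofs of Corollaries 1–3

In each case, apply Theorem 1 to the event that the regret exceeds the bounded-reward guarantee.

For Corollary 1, if $d+\iota\le\sqrt{T\iota}$, use Heavy-Model, for which $B^2\ell/T=2500((d+\iota)/T)^{2\theta}$. Otherwise use Heavy-Clip, for which $B^2\ell/T=4(\iota/T)^\theta=4(\sqrt{T\iota}/T)^{2\theta}$.

For Corollary 2, we have $d+\ell\le2\ell$ and $B\sqrt{2T\ell}=50\sqrt2\,\ell^\theta T^{1/p}$.

For Corollary 3, rewards bounded by one satisfy the moment condition, which gives the first inequality. For the second, (1) gives $B=50$ and $\ell\le4\log(4/\delta)$. $\square$

## C Proof of Theorem 2

### C.1 Construction

Let $n=T/2$ be the number of episodes, and set

$$k=2\lceil\log n\rceil,\qquad g=\min\Big\{\Big\lfloor\frac d{100\log n}\Big\rfloor,\lfloor\sqrt n\rfloor\Big\},\qquad q=\frac gn,\qquad\eta=q^\theta,$$

$$u=\frac{\eta^2}{20000\,k},\qquad\Delta=\omega(u)\le1.$$

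Let $\mathcal X$ be a field of characteristic two with $n^4\le|\mathcal X|<2n^4$. A polynomial over $\mathcal X$ of degree less than $10g+k$ defines a function $z:\mathcal X\to\{0,1\}$, by taking the first bit of its value. For a uniformly random polynomial, the bits $z(x)$ are unbiased and $(10g+k)$-wise independent.

Put $\xi=1-2z$. Call $z$ *balanced* if the average of $\xi$ over $\mathcal X$ lies in $[-1/n,1/n]$. A set $W\subseteq\mathcal X$ *passes* if it is nonempty and

$$\sum_{x\in W}\xi(x)\ge3\sqrt{k|W|}.$$

Given $z$ and $j^*\in\{1,\dots,10n\}$, an episode proceeds as follows.

1. The initial state $x$ is uniform on $\mathcal X$. The action is a set $W\subseteq\mathcal X$. The mean reward is $\eta z(x)$, whatever the action.
2. If $W$ passes, the second state is the number $j^*$. Otherwise it is $j^*$ with probability $1/(10n)$, which we call a *leak*, and a blank symbol with the remaining probability.
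3. The second action is $j\in\{1,\dots,10n\}$, with mean reward $\Delta\mathbf 1\{j=j^*\}$.

The regret is $\Delta$ times the number of episodes with $j\ne j^*$. Let $\mathcal M$ consist of these MDPs with $z$ balanced. Since $\log|\mathcal X|\le5\log n$ and $k\le3\log n$,

$$\log|\mathcal M|\le5(10g+k)\log n+\log(10n)\le d/2+17\log^2n\le d.$$

### C.2 Regret under bounded rewards

Let $m=\lceil900kB^2/\eta^2\rceil$. The algorithm works in blocks of at most $10m$ episodes, and plays $j^*$ forever once it has seen it. We show that each block reveals $j^*$ with probability at least $1-1/e$.

If $m>n$, a block waits $10n$ episodes for a leak. This fails with probability $(1-\frac1{10n})^{10n}\le1/e$.

If $m\le n$, a block observes $m$ episodes. It keeps each initial state with probability $\frac12(1-r/B)$, where $r$ is the first reward of that episode. In one further episode it plays the set $W$ of kept states.

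For one observed episode, let $Y=\xi(x)\mathbf 1\{x\text{ is kept}\}$. Using $\xi z=-z$ and balance,

$$\mathbb EY=\frac12\Big(\mathbb E\xi+\frac\eta B\,\mathbb Ez\Big)\ge\frac\eta{4B}-\frac3{4n}\ge\frac\eta{5B}.\tag{7}$$

The last step needs $\eta/B\ge15/n$, which follows from $m\le n$.

By Chebyshev's inequality, the sum of the $m$ independent copies of $Y$ is at least $m\eta/(10B)\ge3\sqrt{km}$, except with probability $100B^2/(m\eta^2)\le1/(9k)$. The $m$ states are distinct except with probability $n^{-2}$. When both events hold, $W$ passes. The failure probability is again at most $1/e$.

With probability at least $1-e^{-\ell}$, the algorithm thus knows $j^*$ after $10m\lceil\ell\rceil\le B^2\ell/u$ episodes. At any time horizon $T'$, writing $v=B^2\ell/T'$, its regret is then at most

$$\omega(u)\min\{T',B^2\ell/u\}=T'\omega(u)\min\{1,v/u\}\le T'\omega(v).$$

The last inequality uses monotonicity if $v\ge u$ and concavity otherwise. This proves part 1.

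### C.3 Regret under heavy-tailed rewards

Let the first reward be $q^{-1/p}$ with probability $qz(x)$, and zero otherwise. Its mean is $\eta z(x)$ and its $p$-th moment is at most one. Let the second reward be deterministic. Draw the polynomial and $j^*$ uniformly and independently, without yet requiring balance.

Fix an algorithm. Its *blind run* has the same seed, initial states and first rewards as the real run, but always receives a blank second state and a zero second reward. The two runs coincide, and the regret is $n\Delta$, unless a leak occurs, the blind run plays $j^*$, or the blind run plays a passing set. The first two events each have probability at most $1/10$, the second because the blind run is independent of $j^*$.

The initial states $x_1,\dots,x_n$ are distinct except with probability $n^{-2}$. Condition on such a sequence and on the seed. Let $S$ be the set of episodes with a nonzero first reward. The sets played in the blind run are now fixed functions $W_1(S),\dots,W_n(S)$.

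Let $N=\sum_iz(x_i)$. Markov's and Chebyshev's inequalities give

$$\mathbb P(|S|>10g)\le\frac1{20},\qquad\mathbb P\big(N<n/2-2\sqrt n\big)\le\frac1{16}.$$

**A fixed pattern of payments.** Fix $U\subseteq\{1,\dots,n\}$ with $|U|\le10g$. Let $A_U$ be the event that $z(x_i)=1$ for all $i\in U$, which has probability $2^{-|U|}$. Given $A_U$, these states have $\xi=-1$, and the signs at all other states are unbiased and $k$-wise independent.

For a fixed nonempty $W$, the sum of those other signs over $W$ has $k$-th moment at most $(k-1)!!\,|W|^{k/2}\le(k|W|)^{k/2}$. This sum is at least $\sum_{x\in W}\xi(x)$. Since $k$ is even, Markov's inequality gives

$$\mathbb P(W\text{ passes}\mid A_U)\le3^{-k}\le n^{-2}.\tag{8}$$

**Summing over patterns.** We have $\mathbb P(S=U\mid z)=\mathbf 1_{A_U}\,q^{|U|}(1-q)^{N-|U|}$. By (8) and a union bound over the $n$ sets $W_i(U)$,

$$\mathbb P\big(S=U,\ N\ge\tfrac n2-2\sqrt n,\ \text{some }W_i(U)\text{ passes}\big)\le\frac1n\Big(\frac q{2(1-q)}\Big)^{|U|}(1-q)^{n/2-2\sqrt n}.$$

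Summed over all subsets $U$, the right side equals

$$\frac1n\Big(1+\frac q{2(1-q)}\Big)^n(1-q)^{n/2-2\sqrt n}\le\frac1n\exp\Big(\frac{nq^2}{2(1-q)}+2q\sqrt n\Big)\le\frac{e^3}n,$$

where we used $q\le n^{-1/2}\le\frac12$.

By Chebyshev's inequality, $z$ is unbalanced with probability at most $n^2/|\mathcal X|\le n^{-2}$. All the exceptional events together have probability at most

$$\frac1{10}+\frac1{10}+\frac1{20}+\frac1{16}+\frac{e^3}n+\frac2{n^2}<\frac12.$$

Hence, for some balanced $z$ and some $j^*$, the regret is $n\Delta$ with probability at least $1/2$.

Finally, $q\ge\min\{d,\sqrt T\}/(200\,T\log T)$ and $2\theta\le1$. So, for an absolute constant $c'\in(0,1)$,

$$u\ge\frac{c'}{\log^2T}\Big(\frac{\min\{d,\sqrt T\}}T\Big)^{2\theta}.$$

Part 2 follows because $\omega(ax)\ge a\,\omega(x)$ for $a\in[0,1]$. $\square$

## D Proof of Theorem 3

**Construction.** We keep $\mathcal X$, $k$, $j^*$ and the leak from Appendix C, and provide one test for each reward scale. For $i=1,\dots,n$, let $q_i=i^{-p}$ and $\eta_i=iq_i$. Let $z_i:\mathcal X\to\{0,1\}$ be an arbitrary balanced function, and $\xi_i=1-2z_i$.

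The first action is now a pair $(i,W)$, with mean reward $\eta_iz_i(x)$. It passes if $W$ is nonempty and

$$\sum_{x'\in W}\big(\xi_i(x')-2q_i\big)\ge\sqrt{2k|W|}.$$

The second state records $(x,i)$, and also shows $j^*$ after a pass or a leak. The second action $j$ has mean reward $\mathbf 1\{j=j^*\}-\eta_iz_i(x)$. The regret is therefore the number of episodes with $j\ne j^*$.

**Bounded rewards.** Take $i=\lceil20B\rceil$ and $m=\lceil2k\,i^{2p}\rceil$. Use the blocks of Appendix C.2 at scale $i$, waiting for a leak if $m>n$.

If $m\le n$, then $i\le n$ and $\eta_i/B\ge20q_i\ge15/n$, so (7) applies. A state is kept with probability at most $1/2$. Hence $Y'=(\xi_i(x)-2q_i)\mathbf 1\{x\text{ is kept}\}$ satisfies

$$\mathbb EY'\ge\frac{\eta_i}{5B}-q_i\ge3q_i,\qquad|Y'|\le2.$$

By Chebyshev's inequality, the sum of $m$ copies is at least $mq_i\ge\sqrt{2km}$, except with probability $1/(mq_i^2)\le1/(2k)$. Allowing $n^{-2}$ for a repeated state, a block fails with probability at most $1/e$. With probability at least $1-e^{-\ell}$, the regret is at most $10m\lceil\ell\rceil=O(B^{2p}\ell\log n)$.

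**Heavy-tailed rewards.** Let the first reward be $i$ with probability $q_iz_i(x)$, and zero otherwise. For $j\neq j^*$, let the second reward be the negative of an independent copy. For $j=j^*$, let it be deterministic. All $p$-th moments are at most one.

Draw $j^*$ and all bits $z_i(x)$ independently and uniformly. Some $z_i$ is unbalanced with probability at most $1/n$. In the blind run, $j^*$ is never shown and the second reward always follows the rule for $j\ne j^*$.

Condition on the seed and on distinct initial states. Each bit $z_i(x)$ then affects the rewards of at most one episode. The likelihood of the blind history factorizes over the bits, so they remain independent given the history at the start of any episode. There are three cases:

- An unobserved sign $\xi_i(x)$ has conditional mean $0$.
- After a nonzero reward, it equals $-1$.
- After two zero rewards, it has conditional mean $\dfrac{1-(1-q_i)^2}{1+(1-q_i)^2}\le2q_i$.

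By Hoeffding's inequality, each first action passes with conditional probability at most $e^{-k}\le n^{-2}$.

Imbalance, a repeated state, a pass, a leak and a correct guess of $j^*$ together have probability at most $2/n+n^{-2}+1/5<1/2$. Outside these events the real run equals the blind run and has regret $n$. Averaging gives a member of the class on which this happens with probability at least $1/2$. $\square$
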